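# A fifth-root law for false discovery rate control in Gaussian jump regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A small jump in a regression curve is hard to tell from a steep smooth wave. We determine how much it helps to have many jumps. The data are $m$ aligned sequences of length $n$ with Gaussian errors of known variance, trends of Hölder smoothness $s\ge1$, and separated common jumps at unknown locations. Errors must be controlled over this whole model. Power is required when there are at least $J$ jumps, the grid is fine enough, and the trend and noise are mild enough for screening to find the jumps approximately. Under these conditions, the smallest jump size that can be discovered with false discovery rate control has exact order $(mnJ^{1/5})^{-s/(2s+1)}$. Procedures that are valid at each location separately cannot go below $(mn)^{-s/(2s+1)}$. We also find the exact order for testing whether any jump exists. There $J^{1/5}$ is replaced by $J^{1/4}$ if $s<2$, by $\{J\log(eJ)\}^{1/4}$ if $s=2$, and by $J^{(2s-1)/(6s)}$ if $s>2$.

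*Key words and phrases:* False discovery rate (FDR), Jump regression analysis, Minimax lower bound, Moment matching, Screening.

## 1. Introduction

Long noisy sequences, such as DNA copy number profiles, often contain both jumps and smooth waves. Screening can show that the mean changes near some point. It is harder to certify that the change is a discontinuity and not a steep part of a wave. This paper asks how small the jumps can be when there are many to certify.

Jump detection on a smooth trend has been studied by Spokoiny (1998) and Xia and Qiu (2015), among others. For a single jump at a given point on a trend of smoothness $s$, the classical detection rate is $n^{-s/(2s+1)}$. Jia and Zhang (in press) proposed the SaMT algorithm for several aligned sequences. It screens for candidates, tests each as if its location were prespecified, and applies the procedure of Benjamini and Hochberg (1995), abbreviated BH. They left open the effect of the errors in the screened locations.

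In the change-point literature, Li, Munk and Sieling (2016) gave a multiscale segmentation with FDR control. Davis and Walther (2026) derived detection thresholds for FDR procedures that combine multiscale $p$-values. Those results concern whether a change is visible above the noise. Here the changes are visible, and the difficulty is that a continuous curve can imitate them.

Two other lines of work are close to ours. Meinshausen and Rice (2006) and Brennan, Vinayak and Jamieson (2020) bounded from below the number of effects that are too weak to detect individually. Their hypotheses are fixed in advance. In multi-reference alignment and multi-target detection, unknown shifts make the sample complexity depend on the first informative shift-invariant moment (Bandeira, Rigollet and Weed (2017); Bendory et al. (2019)). We use both ideas. To our knowledge, the rates in Theorems 1 and 2 below are new.

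Suppose that we observe
$$
Y_k(T_i)=\mu_k(T_i)+\sigma Z_{k,i},\qquad \mu_k(t)=\alpha_k(t)+\sum_j\beta_{k,j}\mathbf 1(t>\tau_j), \tag{1.1}
$$
for $k=1,\dots,m$ and $T_i=i/n$, $i=1,\dots,n$. The $Z_{k,i}$ are independent $N(0,1)$ variables and $\sigma$ is known. All rates below have the form $(mn\kappa)^{-s/(2s+1)}$, where $\kappa$ measures the gain from having $J$ jumps. For $s\ge1$, and under conditions A1–A3 of Section 2, we prove the following.

(i) No procedure with FDR control gains more than $\kappa\asymp J^{1/5}$, and an explicit procedure attains this gain.

(ii) Procedures that are valid at each location separately gain nothing. In particular, BH applied to valid local $p$-values is suboptimal by a power of $J$.

(iii) For the global test, the optimal gain has a phase transition at $s=2$, the usual smoothness for locally-linear methods.

(iv) With known locations, gains of $J^{1/2}$ for FDR control and $J$ for the global test are attainable. The errors in the screened locations therefore cost a power of $J$, whatever method is used.

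Section 2 gives the conditions and the screening procedure. Section 3 presents the tests and the main theorems. Section 4 gives an example, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Screening procedure

### 2.1 Classes and conditions

For $x,y\in\mathbb R^m$, put $\langle x,y\rangle=m^{-1}\sum_kx_ky_k$ and $\|x\|^2=\langle x,x\rangle$. The size of the $j$th jump is $\|\beta_j\|$, where $\beta_j=(\beta_{k,j})_k\neq0$. Let $\mathcal H(s,L)$ be the set of functions with $p=\lceil s\rceil-1$ derivatives such that $|\alpha^{(p)}(t)-\alpha^{(p)}(t')|\le L|t-t'|^{s-p}$. Fix $s\ge1$, an integer $d\ge s$, $L>0$ and $L'\ge0$.

- The model $\mathcal M$ consists of all $\mu$ in (1.1) with every $\alpha_k\in\mathcal H(s,L)$, and with jump points at distance at least $\Delta$ from each other and from $0$ and $1$. The number and sizes of the jumps are arbitrary.
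- The null class $\mathcal M_0$ consists of the members of $\mathcal M$ with no jumps.
- The power class $\mathcal A(\rho)$ consists of the members of $\mathcal M$ with at least $J\ge1$ jumps, all of size at least $\rho$, and with every $\alpha_k\in\mathcal H(d,L')$.

A procedure, possibly randomized, reports $\widehat J$ points. Let TD be the number of jumps within $\Delta/4$ of a reported point. The FDR is the expectation of $(\widehat J-\mathrm{TD})/\max(\widehat J,1)$. The true positive rate (TPR) is the expectation of TD divided by the number of jumps.

For $\kappa\ge1$, define
$$
h(\kappa)=\Big(\frac{\sigma^2}{L^2mn\kappa}\Big)^{1/(2s+1)},\qquad r(\kappa)=Lh(\kappa)^s=L^{1/(2s+1)}\Big(\frac{\sigma^2}{mn\kappa}\Big)^{s/(2s+1)}.
$$
A trend in $\mathcal H(s,L)$ can rise by order $r$ over a distance $h$. The squared signal-to-noise ratio for telling this ramp from a step is of order $1/\kappa$. Each theorem specifies $\kappa$ and assumes:

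**A1.** $\Delta\le1/(4J)$.

**A2.** $L'\Delta^d\le r(\kappa)$ and $\sigma^2(1+m^{-1}\log n)/(n\Delta)\le r(\kappa)^2$.

**A3.** $nh(\kappa)\ge4000d^2\kappa$.

A1 leaves room for $J$ jumps. A2 bounds the bias and noise of screening at bandwidth $\Delta$ on the power class. A3 requires a fine enough grid. Writing $r=r(\kappa)$ and $N=nh(\kappa)$, we have
$$
\sigma^2/m=r^2\kappa N,\qquad n\Delta\ge\kappa N. \tag{2.1}
$$

Fix a nominal level $q\in(0,1)$ and $\varepsilon\in(0,1)$. Constants $C,c_*,C_*$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $(s,d,q,\varepsilon)$. They do not depend on the small tuning constants $\eta$ and $\theta$ used below, which are chosen in that order.

### 2.2 Jump candidates

For a sequence $x(i)$ and an integer $K\ge1$, define one-sided estimators and a difference process by
$$
P_K^\pm x(i)=\frac1K\sum_{l=K+1}^{2K}\sum_{p=1}^d(-1)^{p-1}\binom dp x(i\pm pl),\qquad D_K=P_K^+-P_K^-.
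$$
These estimators reproduce polynomials of degree below $d$. Their coefficients are $O(1/K)$, and they use only lags in $(K,2dK]$. Let $\Lambda_K$ be the result of applying $D_K$ to $\mathbf 1(i>0)$. Then
$$
\Lambda_K(i)=1\ \ (|i|\le K),\quad \Lambda_K(i)=0\ \ (|i|>2dK),\quad|\Lambda_K|\le C,\quad V_K:=\sum_i\Lambda_K(i)^2\asymp K. \tag{2.2}
$$

We use the standard device of splitting Gaussian data into independent copies. Append to $Y$ five independent arrays of $N(0,\sigma^2)$ noise. Multiply by $\sqrt6$ times an orthogonal matrix whose first column has all entries $6^{-1/2}$. This gives independent arrays $Y^{(1)},\dots,Y^{(6)}$ with mean $\mu$ and variance $6\sigma^2$. Write $Y^{(c)}(i)\in\mathbb R^m$ for the values at $T_i$.

Put $\rho=r/\theta$, $K_0=\lfloor n\Delta/(200d^2)\rfloor$, $K_1=4dK_0$ and $R=\lfloor\kappa N/100\rfloor$. The following is a variant of the usual screening and refinement steps.

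(i) Among the $i\in[n\Delta/4,n-n\Delta/4]$ with $\|D_{K_0}Y^{(5)}(i)\|\ge\rho/2$, choose a maximal set $i_1<\dots<i_{\tilde J}$ with mutual distances above $n\Delta/2$.

(ii) Put $\tilde\beta_j=D_{K_1}Y^{(5)}(i_j)$. If $\tilde J<J$, or if some $\|\tilde\beta_j\|<\rho/2$, stop and report nothing.

(iii) Let $\hat\imath_j$ minimize, over $|i-i_j|\le2dK_0$, the partial sum
$$
\sum_{i'=i_j-2dK_0}^{i}\Big\langle Y^{(6)}(i')-\tfrac12(P_{K_1}^++P_{K_1}^-)Y^{(5)}(i'),\ \tilde\beta_j\Big\rangle\Big/\|\tilde\beta_j\|^2 .
$$

**Lemma 1.** *Assume A1–A3, let $\theta$ be small, and let $\mu\in\mathcal A(r/\theta)$. Put $\iota_j=\lfloor n\tau_j\rfloor$. There is an event $\Omega$, determined by $Y^{(5)}$ and of probability at least $1-\varepsilon/4$, on which the procedure does not stop, $\tilde J$ equals the number of jumps, and for every $j$,*
$$
|i_j-\iota_j|\le2dK_0,\qquad\|\tilde\beta_j-\beta_j\|\le C\theta\rho,\qquad \mathbb P\big(|\hat\imath_j-\iota_j|>R/2\mid Y^{(5)}\big)\le C\theta^2 .
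$$

The location is thus known to within order $\kappa N$ design points. This is $\kappa$ times the width of the ramp that must be ruled out.

## 3. Testing the candidates

### 3.1 Local tests: no gain from other jumps

Call a procedure *locally valid at level $q$* if, whenever $\mu\in\mathcal M$ has no jump within $\Delta/2$ of a point $t$, it reports a point within $\Delta/4$ of $t$ with probability at most $q$. Familywise error control implies local validity.

For another example, cut $[0,1]$ into intervals of length $\Delta/4$. Attach to each a $p$-value that is valid over $\mathcal M$ for the absence of jumps in it, and report one point from each interval rejected by BH at level $q$. BH never rejects a $p$-value above $q$, so this procedure is locally valid at level $3q$.

**Proposition 1.** *Assume A1 and $n\Delta\ge1$. If $\rho\le c_*r(1)$, every procedure that is locally valid at level $q$ has $\inf_{\mathcal A(\rho)}\mathrm{TPR}\le q+\varepsilon$.*

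This is the classical two-point bound, included as a benchmark. Its proof also shows that the $\sqrt n$ rate stated by Jia and Zhang for their profile estimator of a jump size cannot hold uniformly over $\mathcal H(s,L)$.

### 3.2 Multiple testing: the fifth-root law

Let $\mathcal I_j=\{i:|i-\hat\imath_j|\le R\}$ and $X_j^{(c)}(i)=\langle Y^{(c)}(i),\tilde\beta_j\rangle/\|\tilde\beta_j\|^2$. For bandwidths $u<v$, abbreviate
$$
A_c=D_uX_j^{(c)}(i),\qquad B_c=D_vX_j^{(c)}(i),\qquad c=1,\dots,4.
$$
Let $u_0$ be the largest power of two not exceeding $N/(2000d^2)$. With $u=u_0$ and $v=2du_0$, define
$$
S_j=\frac1{V_u}\sum_{i\in\mathcal I_j}\big\{A_1A_2(4B_3-3B_3B_4-\eta)-\eta B_1B_2B_3B_4\big\}. \tag{3.1}
$$
Report all the points $\hat\imath_j/n$ if $\sum_jS_j\ge(1-q/4)\tilde J$, and report nothing otherwise.

For a jump of relative size $\beta$, the main part of the mean of $S_j$ is $4\beta^3-3\beta^4$. This polynomial is at most $\mathbf 1(\beta\ne0)$, with equality at $0$ and $1$. Hence $\sum_jS_j$ estimates a lower bound on the number of true jumps among the candidates.

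**Theorem 1** (FDR control). *Let $s\ge1$ and $\kappa=J^{1/5}$, and assume A1–A3.*

(a) *If $\rho\le c_*r(\kappa)$, every procedure with $\sup_{\mathcal M}\mathrm{FDR}\le q$ has $\inf_{\mathcal A(\rho)}\mathrm{TPR}\le q+\varepsilon$.*

(b) *For suitable $\eta$ and $\theta$, the procedure above has $\sup_{\mathcal M}\mathrm{FDR}\le q$. For every $\mu\in\mathcal A(C_*r(\kappa))$, with probability at least $1-\varepsilon$ it finds all jumps and makes no false discovery.*

The lower bound compares a step function with a curve in which nearly all steps are replaced by ramps. The few remaining jumps are enlarged so that three moments of the data are unchanged. The fourth moment leaves information of order $\kappa^{-4}$ per jump, and the unknown location divides this by another factor of $\kappa$.

### 3.3 Global test: a transition at $s=2$

Put $b=2s-1$. For each integer $l\ge0$ with $2^{bl}\le\kappa$, let
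$$
u_l=2^{-l}u_0,\qquad v_l=\lfloor2du_02^{bl}\rfloor,\qquad W_l=u_l^3v_l/R^4,\qquad \bar W=\sum_lW_l .
$$
By A3, the $u_l$ are integers and $2du_l\le v_l\le R/(4d)$. Using bandwidths $(u_l,v_l)$ in $A_c$ and $B_c$, define
$$
S_{j,l}=\frac1{V_{u_l}}\sum_{i\in\mathcal I_j}\Big\{A_1A_2\big(B_3-\tfrac12\big)-\eta\frac{u_l}{v_l}B_3B_4\Big\},\qquad S_j=\sum_l\frac{W_l}{\bar W}S_{j,l}. \tag{3.2}
$$
Reject $\mathcal M_0$ if screening did not stop and $\sum_jS_j\ge\tilde J/4$.

**Theorem 2** (existence of a jump). *Assume A1–A3 with*
$$
\kappa=\begin{cases}J^{1/4},&1\le s<2,\\ \{J\log(eJ)\}^{1/4},&s=2,\\ J^{(2s-1)/(6s)},&s>2.\end{cases}
$$

(a) *If $\rho\le c_*r(\kappa)$, every test of level $q$ on $\mathcal M_0$ has power at most $q+\varepsilon$ at some member of $\mathcal A(\rho)$.*

(b) *For suitable $\eta$ and $\theta$, the test above has level $q$ on $\mathcal M_0$ and power at least $1-\varepsilon$ throughout $\mathcal A(C_*r(\kappa))$.*

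Summing a geometric series shows that, in all three cases,
$$
\kappa^{-4}\sum_{l\ge0:\,2^{bl}\le\kappa}2^{(b-3)l}\asymp J^{-1}. \tag{3.3}
$$
The coarsest scale dominates this sum when $s<2$, and the finest dominates when $s>2$. At $s=2$ all scales contribute equally.

### 3.4 Comparison with known locations

**Proposition 2.** *Suppose that $J$ points are given, at distance at least $\Delta$ from each other and from $0$ and $1$. Restrict all classes to functions whose jumps lie among these points. Then there are procedures with the guarantees of Theorem 1(b) for $\kappa=J^{1/2}$, and of Theorem 2(b) for $\kappa=J$, provided A1–A3 hold for that $\kappa$.*

These two exponents correspond to those of Brennan, Vinayak and Jamieson (2020) for counting and detecting weak normal means. Theorems 1(a) and 2(a) show that neither survives when the locations must be estimated.

## 4. An example

Fix $\sigma,L,L'$ and $m$. Take $s=2$, $d=3$, $J\asymp n^{1/7}$ and $\Delta=1/(4J)$. The conditions of Proposition 1 and of both theorems hold for large $n$, and give the following jump sizes.

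| Requirement | Jump size |
|---|---|
| Local validity | at least of order $n^{-2/5}$ |
| FDR control | exact order $n^{-72/175}$ |
| Global test | exact order $n^{-29/70}(\log n)^{-1/10}$ |

If $\sigma$ and $L$ are fixed and $L'=0$, then A2 and A3 hold for all $\kappa\le J$ and large $n$ whenever $m$, $J$ and $1/\Delta$ are below a small power of $n$. Under A1, all four results then apply together.

## 5. Discussion

In the setting of this paper, testing candidates one at a time can be improved by a factor of order $J^{s/(10s+5)}$ in jump size while keeping FDR control. No further improvement in order is possible.

The lower bounds use only step functions as alternatives. They remain valid in any larger model, including one with unknown heteroscedastic variances. The upper bounds are more restricted. They require Gaussian errors of known variance and knowledge of $s,d,L,\Delta$ and $J$. They also promise power only on $\mathcal A(\rho)$ under A2, not for every trend in $\mathcal H(s,L)$.

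The procedures are designed to show that the lower bounds are sharp. Their constants are not optimized, and the FDR procedure reports all candidates or none. Selecting a subset when some candidates are ramps, and exploiting jumps carried by only a few sequences, are not treated here.

## Supplementary Material

### S1. Lower bounds

The class $\mathcal A(\rho)$ grows as $\rho$ decreases, so it suffices to take $\rho=\theta r$ with $\theta$ small. We give all $m$ sequences the same mean. Their average is then sufficient and has noise variance $\sigma^2/m$.

Put $n_j=\lceil n(3j-2)\Delta\rceil$ for $j\le J$. Fix a $C^\infty$ function $\gamma$ with compact support in $(0,1)$ and $\int\gamma^2=1$. Define the ramp $g(x)=\int_{-\infty}^x\gamma^2$.

#### S1.1 Proof of Proposition 1

Here $r=r(1)$ and $h=h(1)$. Let $t_j=n_j/n$ and $\mu=\rho\sum_j\mathbf 1(t>t_j)\in\mathcal A(\rho)$. Replace the $j$th step by $\rho g((t-t_j)/h)$. This ramp has Hölder constant at most $C\theta L\le L$. The new function therefore lies in $\mathcal M$, and it has no jump within $\Delta/2$ of $t_j$.

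The two functions differ by at most $\rho$ at no more than $nh$ design points. The total variation distance between their laws is thus at most $(mnh\rho^2/\sigma^2)^{1/2}=\theta$. Under $\mu$, each jump is found with probability at most $q+\theta$. ∎

#### S1.2 A common construction

We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Bounding a mixture density from below by Jensen's inequality is also standard; see Bandeira, Rigollet and Weed (2017).

Let $w=\lfloor N\rfloor$, and let $M$ be the largest power of two not exceeding $\kappa$. Then $M\le w$ and $Mw\le n\Delta$. Site $j$ is the interval on which $x=(nt-n_j)/w$ lies in $(0,M]$. It consists of $M$ *cells* $(i-1,i]$, each with $w$ design points. Site $j$ lies in $[(3j-2)\Delta,3j\Delta]$, so A1 gives the required separation.

Each prior has the form
$$
\mu(t)=\rho\sum_{j=1}^Jf_j\big((nt-n_j)/w\big),
$$
where the $f_j$ are independent copies of a random profile $f$ that equals $0$ for $x\le0$ and $1$ for $x>M$. Observations outside the sites have the same law under all such priors.

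*Smoothness.* If $\sup|\phi^{(k)}|\le A\varrho^k$ for $0\le k\le\lceil s\rceil$, then $\phi$ has Hölder constant at most $2A\varrho^s$. Since $s\ge1$, a sum of smooth functions whose derivatives are supported in disjoint intervals has Hölder constant at most twice the largest of theirs. Suppose a trend is built from such pieces, each with Hölder constant $O(1)$ in $x$. Its constant in $t$ is then at most
$$
C\rho(n/w)^s\le C\theta L\le L. \tag{S.1}
$$

*One site.* For the rest of S1, the inner product and norm are those given by
$$
\langle f,f'\rangle=\frac aw\sum_{k=1}^{Mw}f(k/w)f'(k/w),\qquad a=\frac{m\rho^2w}{\sigma^2}\le\frac{\theta^2}M,
$$
where the inequality follows from (2.1). After subtracting a known constant and dividing by $\rho$, the data $\mathbf y$ at one site are standard Gaussian in this Euclidean space, with mean $f$.

Let $U$ have density $\gamma^2$, and put $\zeta(x)=\mathbf 1(x>U)-g(x)$. This function has mean zero, is bounded by one, and vanishes outside the first cell. Write $g_i$ and $\zeta_i$ for the translates to cell $i$. Let $I$ be uniform on $\{1,\dots,M\}$, independently of everything else. The *step prior* is
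$$
f=g_I+\zeta_I=\mathbf 1(x>I-1+U).
$$
It is supported on $\mathcal A(\rho)$, and its mean is $\bar f=\mathbb Eg_I$.

Write $f^\circ=f-\bar f$ and $\ell(f)=\exp(\langle f^\circ,\mathbf y-\bar f\rangle-\|f^\circ\|^2/2)$. Let $[\cdot,\cdot]$ and $\|\cdot\|_2$ be the inner product and norm in $L^2$ of the standard Gaussian law centered at $\bar f$. Then $[\ell(f),\ell(f')]=\exp\langle f^\circ,f'^\circ\rangle$.

Under the step prior, $\mathbb Ef^\circ=0$ and $\|f^\circ\|^2\le Ma\le1$. By Jensen's inequality, its mixture density $p_1=\mathbb E\ell(f)$ is at least $e^{-1/2}$. Let $p_0$ be the density for another prior, and let $\mathbb P_0,\mathbb P_1$ be the laws of all the data. Tensorizing the $\chi^2$ divergence gives
$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le\exp\big(2J\|p_0-p_1\|_2^2\big)-1. \tag{S.2}
$$

Expand $\ell(f+z\xi)=\sum_kz^k\ell_k(f;\xi)$, and put $\ell_{\ge p}=\sum_{k\ge p}\ell_k$. The term $\ell_k$ is a homogeneous polynomial of degree $k$ in $\xi$.

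**Lemma S1.** *Let $1\le p\le4$, and let $f^\circ,f'^\circ,\xi,\xi'$ have norm at most one. Then $\|\ell_{\ge p}(f;\xi)\|_2\le C\|\xi\|^p$. If $\langle\xi,\xi'\rangle=0$, then also*
$$
\big|[\ell_{\ge p}(f;\xi),\ell_{\ge p}(f';\xi')]\big|\le C|\langle\xi,f'^\circ\rangle\langle f^\circ,\xi'\rangle|^p.
$$

*Proof.* The inner product $[\ell_k(f;\xi),\ell_{k'}(f';\xi')]$ is the coefficient of $z^kz'^{k'}$ in
$$
\exp\{\langle f^\circ,f'^\circ\rangle+z\langle\xi,f'^\circ\rangle+z'\langle f^\circ,\xi'\rangle+zz'\langle\xi,\xi'\rangle\}. \tag{S.3}
$$
Its absolute value is at most $\|\xi\|^k\|\xi'\|^{k'}$ times the corresponding coefficient of $\exp(1+z+z'+zz')$. Summing over $k,k'\ge p$ gives the first claim. If $\langle\xi,\xi'\rangle=0$, then (S.3) factorizes, which gives the second. ∎

The $\zeta_i$ are orthogonal, $\|\zeta_i\|^2\le a$, and $|\langle\zeta_i,g_{i'}^\circ\rangle|\le a$. Separate the diagonal and off-diagonal terms and apply Lemma S1. For $|\lambda|\le C$, small $\theta$ and every value of $U$, this gives
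$$
\Big\|\frac1M\sum_i\ell_{\ge p}(g_i;\lambda\zeta_i)\Big\|_2^2\le C\Big(\frac{a^p}M+a^{2p}\Big)\le C\theta^2M^{-p-1}. \tag{S.4}
$$

#### S1.3 Proof of Theorem 1(a)

Put $\delta=(\varepsilon/4)^2$. Let $\lambda$ be independent of $(I,U)$, with
$$
\mathbb P(\lambda=0)=1-\delta,\qquad\mathbb P(\lambda=\pm\delta^{-1/2})=\delta(1\pm\delta^{1/2})/2 .
$$
Then $\mathbb E\lambda^2=\mathbb E\lambda^3=1$. Take the second prior to be
$$
f=g_I+\lambda\zeta_I=(1-\lambda)g_I+\lambda\mathbf 1(x>I-1+U).
$$
By (S.1), it is supported on $\mathcal M$. Its number of jumps $J_0$ has mean $\delta J$.

In the expansions of $p_0$ and $p_1$ about $g_I$, the terms of degree zero agree. Those of degree one vanish because $\mathbb E\zeta=0$. Those of degrees two and three agree by the choice of $\lambda$. Hence (S.4) with $p=4$ gives
$$
\|p_0-p_1\|_2^2\le C\theta^2M^{-5}\le C\theta^2/J .
$$
By (S.2), the total variation distance is at most $\varepsilon/2$ for small $\theta$.

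Let $\mathcal E=\{\widehat J\ge\sqrt\delta J\}$. Under the second prior, the false discovery proportion is at least $\mathbf 1_{\mathcal E}-J_0/(\sqrt\delta J)$. FDR control therefore gives $\mathbb P_0(\mathcal E)\le q+\sqrt\delta$. Under the step prior, $\mathrm{TD}/J\le\sqrt\delta+\mathbf 1_{\mathcal E}$. The average TPR is thus at most $q+2\sqrt\delta+\varepsilon/2=q+\varepsilon$. ∎

#### S1.4 Proof of Theorem 2(a)

No jump is now allowed under the second prior. We imitate the covariance of $\zeta$ by smooth oscillations, spreading each frequency band over enough cells to meet the Hölder bound.

*Step 1: decomposing the covariance.* For $\phi\in L^2(0,1)$ with primitive $\Phi$, let
$$
\mathcal T\phi(x)=\int_0^1\{\mathbf 1(x>y)-g(x)\}\gamma(y)\phi(y)\,dy=\gamma(x)\Phi(x)-\int_0^x\gamma'\Phi+g(x)\int_0^1\gamma'\Phi .
$$
This function has compact support in $(0,1)$, and $(\mathcal T\phi)'=\gamma\phi-\gamma^2\int\gamma\phi$.

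Let $\phi_0=1$ and $\phi_k(y)=\sqrt2\cos(\pi ky)$ be the cosine basis, and put $e_k=\mathcal T\phi_k$. Parseval's identity gives $\mathbb E\zeta(x)\zeta(x')=\sum_ke_k(x)e_k(x')$. The formulas above give $\sup|e_k^{(p)}|\le C(k+1)^{p-1}$ for $0\le p\le\lceil s\rceil$.

Put $M_l=2^{\lceil bl\rceil}$, which is strictly increasing because $b\ge1$. Let $l_*$ be the least $l\ge0$ with $M_l\ge M$. Then $2^{l_*}\le M\le w$. Define
$$
\mathcal K_l=\{k:2^l\le k+1<2^{l+1}\}\quad(l<l_*),\qquad\mathcal K_{l_*}=\{k:k+1\ge2^{l_*}\}.
$$
The covariance operator of $\zeta$ is $\sum_{l\le l_*}\Gamma_l$, where $\Gamma_lf=\sum_{k\in\mathcal K_l}\langle e_k,f\rangle e_k$. We claim that
$$
\operatorname{tr}\Gamma_l\le Ca2^{-l},\qquad\|\Gamma_l\|_{\rm op}\le Ca4^{-l}. \tag{S.5}
$$
The first bound follows from $\|e_k\|^2\le Ca(k+1)^{-2}$. For the second, $\|\Gamma_l\|_{\rm op}$ is the supremum of $\|\mathcal T\phi\|^2$ over $\phi$ in the span of $\{\phi_k:k\in\mathcal K_l\}$ with $\int\phi^2=1$. Such a $\phi$ has a primitive with $\int\Phi^2\le C4^{-l}$. Thus $F=\mathcal T\phi$ satisfies $\int F^2\le C4^{-l}$ and $\int F'^2\le C$. The claim follows from $2^l\le w$ and the elementary inequality
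$$
w^{-1}\sum_{k=1}^wF(k/w)^2\le2\int_0^1F^2+2w^{-2}\int_0^1F'^2 .
$$

*Step 2: the null prior.* For $l<l_*$, divide the cells into consecutive blocks of $2M_l$. Let $\mathcal B_l(i)$ be the half of the block of $i$ that does not contain $i$. For fixed $i$, these sets are disjoint. Also, $i'\in\mathcal B_l(i)$ if and only if $i\in\mathcal B_l(i')$.

Let $\psi_l=\pm2^{l/2}e_k$, with a fair sign and with $k$ uniform on $\mathcal K_l$. Its covariance is $\Gamma_l$. Let $\psi_{l,i}$ be independent copies translated to cell $i$, with covariances $\Gamma_{l,i}$. Take
$$
f=g_I+\xi_I,\qquad\xi_i=\sum_{l<l_*}M_l^{-1/2}\sum_{i'\in\mathcal B_l(i)}\psi_{l,i'} .
$$
Each term of $\xi_I$ has Hölder constant at most $CM_l^{-1/2}2^{l(s-1/2)}\le C$. The terms occupy distinct cells, none of which is cell $I$. By (S.1), the prior is supported on $\mathcal M_0$. Moreover, $\xi_i$ has a symmetric law and $\|\xi_i\|^2\le Ca$.

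*Step 3: the distance.* For centered $\xi$ with covariance $\Gamma$, the quantity $Q(f,\Gamma)=\mathbb E\ell_2(f;\xi)$ is linear in $\Gamma$. For $l<l_*$, let $\omega_{l,i}$ be the unit mass at $i$ minus the uniform law on $\mathcal B_l(i)$. Let $\omega_{l_*,i}$ be the unit mass at $i$. The symmetry of the sets $\mathcal B_l$ shows that the terms of degree two in $p_1-p_0$ add up to
$$
\Xi=\frac1M\sum_i\sum_{l\le l_*}\sum_{i'}\omega_{l,i}(i')\,Q(g_{i'},\Gamma_{l,i}).
$$
The terms of degree zero cancel and those of degree one vanish. The cubic term of $p_0$ vanishes by symmetry. Lemma S1 with $p=4$ and (S.4) with $p=3$ therefore give
$$
\|p_1-p_0-\Xi\|_2^2\le Ca^4+C\theta^2M^{-4}\le C\theta^2M^{-4}. \tag{S.6}
$$

By (S.3),
$$
[Q(f,\Gamma),Q(f',\Gamma')]=[\ell(f),\ell(f')]\Big\{\tfrac12\operatorname{tr}(\Gamma\Gamma')+\langle\Gamma f'^\circ,\Gamma'f^\circ\rangle+\tfrac14\langle\Gamma f'^\circ,f'^\circ\rangle\langle\Gamma'f^\circ,f^\circ\rangle\Big\}.
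$$
Apply this with $\Gamma=\Gamma_{l,i}$, $\Gamma'=\Gamma_{l',i''}$, and $f,f'$ among the ramps. The first two terms vanish unless $i=i''$. The restriction of a centered ramp to one cell has squared norm at most $a$. By (S.5), the second term is $O(a^34^{-l-l'})$ and the third is $O(a^44^{-l-l'})$. With $F_{l,i}=\sum_{i'}\omega_{l,i}(i')\ell(g_{i'})$, we obtain
$$
\|\Xi\|_2^2\le C\Big(\frac{a^3}M+a^4\Big)+\frac1{2M^2}\sum_i\sum_{l,l'}\operatorname{tr}(\Gamma_l\Gamma_{l'})\,[F_{l,i},F_{l',i}].
$$

If $i'\in\mathcal B_l(i)$, then $\|g_i-g_{i'}\|^2\le2M_la$. Lemma S1 with $p=1$ gives $\|F_{l,i}\|_2^2\le CM_l/M$. This also holds for $l=l_*$, because $M_{l_*}\ge M$. For $l\le l'$, (S.5) gives
$$
0\le\operatorname{tr}(\Gamma_l\Gamma_{l'})\le Ca^22^{-l}4^{-l'}=Ca^28^{-(l+l')/2}2^{-(l'-l)/2}.
$$
The last factor is summable in $l'-l$. The Cauchy–Schwarz inequality and (S.6) now give
$$
\|p_1-p_0\|_2^2\le C\theta^2M^{-4}\sum_{l\le l_*}8^{-l}M_l\le C\theta^2/J.
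$$
The last step uses (3.3) and the fact that $2^{bl}\le\kappa$ for all $l<l_*$. By (S.2), the total variation distance is at most $\varepsilon$ for small $\theta$. A test of level $q$ therefore has average power at most $q+\varepsilon$ under the step prior. ∎

### S2. Upper bounds

Now $\rho=r/\theta$ and $C_*=1/\theta$, and $\|\cdot\|$ is again the norm on $\mathbb R^m$. Taylor's formula gives
$$
|P_K^\pm\alpha(i)-\alpha(T_i)|\le CL(K/n)^s\qquad\text{for }\alpha\in\mathcal H(s,L), \tag{S.7}
$$
and likewise with $(d,L')$ in place of $(s,L)$. If screening does not stop, then by (2.1) the noise in each $X_j^{(c)}$, $c\ne5$, has variance at most
$$
\nu=24\sigma^2/(m\rho^2)\le C\theta^2R \tag{S.8}
$$
given $Y^{(5)}$.

#### S2.1 Proof of Lemma 1

There are at most $4n$ vectors $P_K^\pm Y^{(5)}(i)$ with $K\in\{K_0,K_1\}$. The squared norm of the noise in each is at most $C\sigma^2/(n\Delta)$ times a $\chi_m^2/m$ variable. Use $\mathbb P(\chi^2_m\ge2m+3t)\le e^{-t}$ with $t=\log(16n/\varepsilon)$. By A2, all these norms are at most $Cr=C\theta\rho$ on an event $\Omega$ of probability at least $1-\varepsilon/4$. By (S.7) and A2, the bias from the trend obeys the same bound.

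On $\Omega$, (2.2) shows that every $\iota_j$ passes the threshold in step (i). It also shows that every index which passes is within $2dK_0$ of some $\iota_j$. Hence there is exactly one candidate per jump, and $\|\tilde\beta_j-\beta_j\|\le C\theta\rho$.

All indices in step (iii) are within $K_1$ of $\iota_j$. Given $Y^{(5)}$, the summands there are independent with variance at most $\nu$. Their means are $-1/2+O(\theta)$ for $i'\le\iota_j$ and $1/2+O(\theta)$ for $i'>\iota_j$.

If $|\hat\imath_j-\iota_j|=k>R/2$, then a centered sum of $k$ terms adjacent to $\iota_j$ has absolute value at least $k/4$. The Hájek–Rényi inequality implies that partial sums $\Sigma_k$ of independent centered variables with variance at most $\nu$ satisfy
$$
\mathbb P\Big(\max_{k\ge k_0}|\Sigma_k|/k\ge t\Big)\le2\nu/(t^2k_0).
$$
Apply this on each side of $\iota_j$ and use (S.8). ∎

#### S2.2 Preparations

Condition on $Y^{(5)}$ and $Y^{(6)}$, and suppose that screening has not stopped, so that $\tilde J\ge J$. All bandwidths are at most $R/(4d)$. Thus $S_j$ uses only data within $3R/2\le0.015\,n\Delta$ of $\hat\imath_j$, and the $S_j$ are independent.

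Call candidate $j$ *genuine* if some jump index $\iota$ satisfies $|\iota-\hat\imath_j|\le3R/2$. Call it *centered* if $|\iota-\hat\imath_j|\le R/2$. Genuine candidates are within $\Delta/4$ of distinct jumps.

Since $m^{-1}\sum_k|\tilde\beta_{k,j}|\le\|\tilde\beta_j\|$, the trend of $X_j^{(c)}$ lies in $\mathcal H(s,2L/\rho)$. For $i\in\mathcal I_j$, (S.7) gives
$$
\mathbb ED_KX_j^{(c)}(i)=\beta\Lambda_K(i-\iota)+e_K(i),\qquad|e_K(i)|\le C\theta(K/N)^s. \tag{S.9}
$$
Here $\beta$ is a scalar, taken to be zero if the candidate is not genuine. For $\mu\in\mathcal A(\rho)$, on $\Omega$, Lemma 1, A2 and (2.1) also give
$$
\beta=1+O(\theta)\ \text{for genuine candidates},\qquad|e_K(i)|\le C\theta\{K/(n\Delta)\}^d\le C\theta K/R. \tag{S.10}
$$
In that case $\sum_{i\in\mathcal I_j}e_K(i)^2\le C\theta^2K$. By Lemma 1 and Markov's inequality, the proportion of candidates that are not centered exceeds $\theta$ with probability at most $C\theta$.

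The size and support of the filter coefficients give
$$
\big|\operatorname{cov}\{D_KX_j^{(c)}(i),D_{K'}X_j^{(c)}(i')\}\big|\le\frac{C\theta^2R}{\max(K,K')}\,\mathbf 1\{|i-i'|\le4d\max(K,K')\}. \tag{S.11}
$$

In each proof below, we define numbers $G_j\ge0$, put $G=\sum_jG_j$ and $S=\sum_jS_j$, and show that $\operatorname{var}S\le C\theta^2(\tilde J+G)^2$. Chebyshev's inequality then gives
$$
|S-\mathbb ES|\le\sqrt\theta\,(\tilde J+G)\quad\text{with probability at least }1-C\theta. \tag{S.12}
$$
We write $x_i=\mathbb EA_c$ and $y_i=\mathbb EB_c$.

#### S2.3 Proof of Theorem 1(b)

*Mean.* Put $G_j=V_u^{-1}\sum_iy_i^4$. Independence of the copies gives
$$
\mathbb ES_j=V_u^{-1}\sum_ix_i^2(4y_i-3y_i^2-\eta)-\eta G_j .
$$
Both bias terms in (S.9) are $O(\theta)$. Call $i$ *near* if the candidate is genuine and $|i-\iota|\le2dv$. There are at most $Cu$ near indices. We distinguish three cases.

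- If $i$ is not near, then $|y_i|\le C\theta\le\eta/4$, so its summand is nonpositive.
- If $i$ is near and $|i-\iota|>v$, then $x_i=O(\theta)$. Since $4y-3y^2\le4/3$, its summand is at most $C\theta^2$.
- If $i$ is near and $|i-\iota|\le v$, then $y_i=\beta+O(\theta)$, so $x_i=y_i\Lambda_u(i-\iota)+O(\theta)$. The summand is nonpositive unless $0\le y_i\le4/3$. In that range it is at most $\Lambda_u(i-\iota)^2(4y_i^3-3y_i^4)+C\theta$, which is at most $\Lambda_u(i-\iota)^2+C\theta$.

Therefore, for every $\mu\in\mathcal M$,
$$
\mathbb ES_j\le(1+C\theta)\mathbf 1(j\text{ is genuine})-\eta G_j. \tag{S.13}
$$

*Variance.* Each monomial in (3.1) has at most four factors, and they are independent. Each factor has mean $O(1+|y_i|)$ and, by (S.11), variance at most $C\theta^2\kappa$. The $i$th summand therefore has variance at most $C\theta^2(\kappa^4+\kappa y_i^6)$.

Summands more than $Cu$ apart are independent. The indices that are not near thus contribute variance at most
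$$
Cu^{-2}\cdot Ru\cdot\theta^2\kappa^4\le C\theta^2\kappa^5 .
$$
By the triangle and Hölder inequalities, the near indices contribute standard deviation at most $C\theta(\kappa^2+\kappa^{1/2}G_j^{3/4})$. Since $\kappa^5=J\le\tilde J$,
$$
\operatorname{var}S\le C\theta^2(\tilde J\kappa^5+\kappa G^{3/2})\le C\theta^2(\tilde J+G)^2.
$$

*FDR.* Take $\sqrt\theta\le\eta$. On the event in (S.12), inequality (S.13) shows that the number of genuine candidates is at least $S-C\sqrt\theta\tilde J$. If the candidates are reported, the false discovery proportion is then at most $q/4+C\sqrt\theta$. Hence $\mathrm{FDR}\le q/4+C\sqrt\theta+C\theta\le q$ for small $\theta$.

*Power.* Let $\mu\in\mathcal A(\rho)$ and work on $\Omega$. By (S.10), every candidate has $G_j\le C$ and $\mathbb ES_j\ge-C$. For a centered candidate, all indices with $|i-\iota|\le v$ lie in $\mathcal I_j$. At these indices, $y_i=1+O(\theta)$ and $x_i=\Lambda_u(i-\iota)+O(\theta)$. The other $x_i^2$ add up to at most $C\theta^2u$. Hence $\mathbb ES_j\ge1-C\eta-C\theta$.

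Choose $\eta$ so that this $C\eta$ is at most $q/8$. With probability at least $1-\varepsilon/4-C\theta$, we then have $S\ge(1-q/8-C\sqrt\theta)\tilde J$. For small $\theta$, all candidates are reported. By Lemma 1, there is one per jump, and each is within $(4dK_0+1)/n\le\Delta/4$ of its jump. ∎

#### S2.4 Proof of Theorem 2(b)

By (3.3), $\bar W\asymp1/J$. At level $l$, put $G_{j,l}=v_l^{-1}\sum_iy_i^2$. Let $G_j=\sum_lW_lG_{j,l}/\bar W$.

*Means.* On $\mathcal M_0$, (S.9) gives $x_i^2\le C\theta^22^{-2sl}\le C\theta^2u_l/v_l$. Since $y-1/2\le y^2/2$, for small $\theta$ we obtain $\mathbb ES_{j,l}\le-\eta G_{j,l}/C$. Therefore
$$
\mathbb ES\le-\eta G/C. \tag{S.14}
$$

For $\mu\in\mathcal A(\rho)$, on $\Omega$, (S.10) gives $G_{j,l}\le C$ and $\mathbb ES_{j,l}\ge-C$. For a centered candidate and $|i-\iota|\le2du_l$, we have $y_i=1+O(\theta)$ and $x_i=\Lambda_{u_l}(i-\iota)+O(\theta)$. The other $x_i^2$ add up to at most $C\theta^2u_l$. For small $\eta$ and $\theta$, centered candidates thus satisfy
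$$
\mathbb ES_j\ge\tfrac12-C\eta-C\theta\ge\tfrac13. \tag{S.15}
$$

*Variance.* In both cases $|x_i|\le C$ and $\sum_i(y_i-\frac12)^2\le CR(1+G_{j,l})$. Write $A_c=x_i+\dot A_c$ and $B_c=y_i+\dot B_c$, and expand $S_{j,l}-\mathbb ES_{j,l}$. Its cubic part is $H_l=V_{u_l}^{-1}\sum_i\dot A_1\dot A_2\dot B_3$.

Every part is a weighted sum over $i$ of products of independent centered factors. By (S.11), its variance is at most a constant times the product of three quantities: the sum of the squared weights, the product of the variance bounds of the factors, and the smallest bandwidth among the factors. With $(u,v)=(u_l,v_l)$, this gives the following bounds for the parts other than $H_l$.

| Summand | Variance bound, divided by $C\theta^2$ |
|---|---|
| $(y_i-\frac12)\dot A_1\dot A_2$ | $R^3(1+G_{j,l})/u^3$ |
| $x_i\dot A_c\dot B_3$ | $R^3/(u^2v)$ |
| $x_i(y_i-\frac12)\dot A_c$ | $R^2(1+G_{j,l})/u^2$ |
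| $x_i^2\dot B_3$ | $R^2/u^2$ |
| $(u/v)\dot B_3\dot B_4$ | $R^3/v^3$ |
| $(u/v)y_i\dot B_c$ | $RG_{j,l}/v$ |

Each entry is at most $(R/u_l)^3(1+G_{j,l})=W_l^{-1}(v_l/R)(1+G_{j,l})$. Also $\sum_lv_l\le CR$. By the triangle and Cauchy–Schwarz inequalities, these parts contribute to $S_j$ a standard deviation of at most
$$
\frac{C\theta}{\bar W}\sum_l\{W_l(1+G_{j,l})\}^{1/2}(v_l/R)^{1/2}\le C\theta\{(1+G_j)/\bar W\}^{1/2}.
$$

For the cubic parts and $l\le l'$, (S.11) gives
$$
|\operatorname{cov}(H_l,H_{l'})|\le\frac{C\theta^2}{u_lu_{l'}}\cdot Ru_l\cdot\frac{R^2}{u_l^2}\cdot\frac R{v_{l'}} .
$$
Thus $W_lW_{l'}|\operatorname{cov}(H_l,H_{l'})|\le C\theta^2W_l4^{-(l'-l)}$, and the cubic parts contribute variance at most $C\theta^2/\bar W$. Altogether $\operatorname{var}S\le C\theta^2J(\tilde J+G)$, so (S.12) applies.

*Conclusion.* On $\mathcal M_0$, (S.12) and (S.14) give $S\le\sqrt\theta\tilde J<\tilde J/4$ with probability at least $1-C\theta$. On $\mathcal A(\rho)$, (S.12) and (S.15) give $S\ge(1/3-C\sqrt\theta)\tilde J$ with probability at least $1-\varepsilon/4-C\theta$. Taking $\theta$ small completes the proof. ∎

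#### S2.5 Proof of Proposition 2

Let $t_1,\dots,t_J$ be the given points. Take $i_j=\hat\imath_j=\lfloor nt_j\rfloor$, and keep only step (ii) of the screening procedure. Evaluate $A_c$ at $i=i_j$ with $u=u_0$. Its variance is at most $C\theta^2\kappa$. Its mean $x$ is $O(\theta)$ if there is no jump at $t_j$. For $\mu\in\mathcal A(\rho)$, on $\Omega$, its mean is $1+O(\theta)$.

For FDR control, take $S_j=1-(A_1-1)(A_2-1)$ and $G_j=(x-1)^2$. Then $\mathbb ES=J-G$ and $\operatorname{var}S\le C\theta^2(J\kappa^2+\kappa G)$, so (S.12) holds for $\kappa=J^{1/2}$. Report all points if $S\ge(1-q/8)J$.

Each false point has $G_j\ge1/2$. On the event in (S.12), a report therefore contains at most $2G\le qJ/2$ false points for small $\theta$. This gives $\mathrm{FDR}\le q/2+C\theta\le q$. For $\mu\in\mathcal A(\rho)$, on $\Omega$, we have $G\le C\theta^2J$, so all points are reported on the event in (S.12).

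For the global test, take $S_j=A_1$ and reject if $S\ge J/2$. With $\kappa=J$, the variance of $S$ is at most $C\theta^2J^2$. Its mean is $O(\theta J)$ under the null and $J+O(\theta J)$ under the alternative. Chebyshev's inequality completes the proof. ∎

## References

Bandeira, A. S., Rigollet, P. and Weed, J. (2017). Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.

Bendory, T., Boumal, N., Leeb, W., Levin, E. and Singer, A. (2019). Multi-target detection with application to cryo-electron microscopy. arXiv:1903.06022.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57**, 289–300.

Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.

Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.

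Jia, S. and Zhang, C. (in press). Simultaneous jump detection for multiple sequences via screening and multiple testing. *Statist. Sinica*. doi:10.5705/ss.202023.0216.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Li, H., Munk, A. and Sieling, H. (2016). FDR-control in multiscale change-point segmentation. *Electron. J. Stat.* **10**, 918–959.

Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* **34**, 373–393.

Spokoiny, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* **26**, 1356–1378.

Xia, Z. and Qiu, P. (2015). Jump information criterion for statistical inference in estimating discontinuous curves. *Biometrika* **102**, 397–408.
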